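\documentclass{article}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[inline]{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\oV}{\overline{V}}
\newcommand{\uV}{\underline{V}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\title{Iteration Complexity of Regularized Decomposition with Many Markov Information States}
\author{Claude}
\date{Autonomous unpublished manuscript}

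\begin{document}
\maketitle

\begin{abstract}
In the regularized SDDP method of Asamov and Powell, a trial point found by one sampled path is used to generate a cut for every post--decision information state. We ask how many iterations those states cost. For a resource dimension $n\geq 6$, $N$ information states and accuracy $\eps$, we prove the bound $O(\eps^{-n/2}\min\{N,\eps^{-n}\})$, with polynomial dependence on the horizon. Thus the iteration count is bounded uniformly over all finite Markov chains. Five--stage linear programs show that the bound is tight up to $O(\sqrt n)$ in the exponent, with geometric regularization or none, and under every tie--breaking rule. The worst--case exponent is therefore $(3/2-o(1))n$, which is worse than that of tabulation on a grid. One additional cut at a randomly perturbed trial point lowers the exponent to $n$, and no choice of trial points does better. We also obtain bounds in terms of the rank of the transition matrices.
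\end{abstract}

\section{Introduction}
Prices, inflows and wind speeds are correlated over time, and multistage stochastic programs often describe them by a Markov chain. We study multistage stochastic linear programs in which
\begin{enumerate*}[label=\itshape\roman*\upshape)]
\item consecutive stages are linked by an $n$--dimensional resource state;
\item the data follow a finite Markov chain that is unaffected by the decisions;
\item the number $N$ of post--decision information states per stage may be arbitrarily large.
\end{enumerate*}
The class includes fine lattice approximations of continuous processes, as well as general scenario trees.

Stochastic Dual Dynamic Programming (SDDP) \cite{PP} solves such problems by keeping one collection of cuts for each information state. In the version of Asamov and Powell \cite[Algorithm 2]{AP}, a regularized forward pass follows a single sampled path, and the backward pass updates \emph{all} the collections at the resource states which that path has visited. The authors recommend the method when the number of information states is small. They raise the effect of that number as an experimental question, and compare a ten--state chain with stagewise independent noise.

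We study the same question in the worst case. A shared trial point is chosen for one information state, and it need not be of any use to the others. Moreover, a cut becomes outdated whenever a later stage improves. It is therefore unclear whether sharing saves anything over the factor $N$ that one expects from training the collections separately.

Our contributions, stated for fixed $n\geq6$ and a fixed horizon, are these:
\begin{enumerate*}[label=\itshape\roman*\upshape)]
\item We show that the expected number of iterations with a gap above $\eps$ is $O(\eps^{-n/2}\min\{N,\eps^{-n}\})$, so that the cost of the information state saturates (Theorem \ref{t:upper});
\item We prove the bound $O((\kappa/\eps)^{n/2+1})$, where $\kappa$ is a measure of dependence that never exceeds the rank of the transition matrices, and show that for $\kappa=O(1/\eps)$ every choice of trial points may require order $(\kappa/\eps)^{n/2}$ of them (Theorems \ref{t:kappa} and \ref{t:any});
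\item We show that a random perturbation of the trial point gives the optimal order $\eps^{-n}$ for arbitrary chains (Theorem \ref{t:perturb});
\item We construct problems on which the unperturbed method needs order $\eps^{-3n/2+3\sqrt n}$ iterations (Theorem \ref{t:lower}).
\end{enumerate*}

In short, Markov dependence doubles the exponent $n/2$ of stagewise independent problems when trial points are chosen well. To leading order, it triples that exponent when they are taken unchanged from the forward pass.

\section{Literature Review}
Pereira and Pinto \cite{PP} introduced SDDP, and Philpott and Guan \cite{PG} analyzed its finite convergence. Markov chain versions are studied by Philpott and de Matos \cite{PM}, L\"ohndorf and Shapiro \cite{LS}, and Asamov and Powell \cite{AP}, whose convergence theorem gives no rate. F\"ullner and Rebennack \cite{FR} survey the field.

The first iteration bounds are due to Lan \cite{Lan} and Zhang and Sun \cite{ZS}. They are exponential in $n$, as is already unavoidable for Kelley's method \cite{Nes}. For randomly sampled paths they are also exponential in the horizon $T$. Lecl\`ere \cite{Lec} recently removed the latter dependence. Under stagewise independence, he bounds the expected number of iterations with a gap above $\eps$ by $O(T(T/\eps)^{n+1})$. One can apply such results to Markov models by treating the information state as a discrete component of the state, but this multiplies the bound by $N$. Dimension--free bounds are available for deterministic problems \cite{BGLM}, and for strongly convex stochastic problems at an exponential cost in $T$ \cite{BG}. We are not aware of an earlier bound for Markov chain SDDP that is independent of the size of the chain, or of a lower bound with an accuracy exponent above $n$.

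Several ingredients of our proofs come from earlier work. Bounding the gap by Bellman residuals, and charging those to a bounded potential, is the approach of Efroni et al.\ \cite{Efr} and Lecl\`ere \cite{Lec}. The exponent $n/2$ is that of polytope approximation \cite{Dud,BI}, where Arya, da Fonseca and Mount \cite{AFM} have used the product of the volumes of a body and its polar. Dann et al.\ \cite{Dann} show that side observations can remove the number of states from reinforcement learning bounds, and our use of inverse probabilities resembles the analysis of Thompson sampling in \cite{RVR}.

Our worst--case instance uses Behrend's device of taking lattice points on a sphere \cite{Beh}. It needs many points, each lying on a flat that avoids the other points. For lines this is the minimal distance problem \cite{CPZ}, for which Hunter et al.\ \cite{HPVZ} build configurations from lattice points and integer directions.

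\section{Problem Formulation}
At time $t=1,\dots,T$ we observe an outcome $\omega_t$ from a finite set $\Omega_t$. It determines the data $(A_t,B_t,b_t,c_t)$, while the data at time $0$ are deterministic. The decision $x_t$ is chosen from
\[
\Xc_t(R_{t-1},\omega_t)=\{x\geq 0:\ A_tx=b_t-(R_{t-1},0)\},
\]
where $R_{-1}=0$ and $R_t=B_tx_t\in\R^n$ is the post--decision resource state. We assume that the stage cost $\langle c_t,x\rangle$ is nonnegative on these sets, and we minimize $\E\sum_{t=0}^T\langle c_t,x_t\rangle$ over nonanticipative policies. All our states are post--decision states, so we omit the superscript $x$ of \cite{AP}.

\begin{definition}
The information state $I_t$ is a function of $\omega_t$ such that $\Pb(\omega_{t+1}\mid\omega_1,\dots,\omega_t)=\Pb(\omega_{t+1}\mid I_t)$. We denote its law by $\nu_t$ and the support of $\nu_t$ by $\Ic_t$, and we set $N=\max_{t<T}|\Ic_t|$.
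\end{definition}

The law $\nu_t$ is the same under every policy, and this fact will be essential. The optimal value functions are given by $V_T^*\equiv0$ and
\begin{align}
\uV^*_t(R,\omega)&=\min_{x\in\Xc_t(R,\omega)}\big\{\langle c_t,x\rangle+V^*_t(B_tx,I_t(\omega))\big\},\label{eq:pre}\\
V^*_{t}(R,I)&=\sum_{\omega\in\Omega_{t+1}}\Pb(\omega\mid I)\,\uV^*_{t+1}(R,\omega).\label{eq:post}
\end{align}
They are convex in $R$, with the value $+\infty$ in case of infeasibility.

Throughout the paper $n\geq6$; a smaller resource state can be padded with zeros. We write $|\cdot|$ for the Euclidean norm and $\Bb(x,\rho)$ for a closed Euclidean ball. A \emph{tangent} to a convex function at a point is an affine minorant that is exact at that point. The symbols $\lesssim$ and $\gtrsim$ hide positive factors that depend only on $n$.

\section{Stochastic Dual Dynamic Programming with Shared Trial Points}
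The method maintains lower approximations $\oV^k_t$ of $V_t^*$. Let $\uV^k_t$ be defined by (\ref{eq:pre}) with $\oV_t^k$ in place of $V_t^*$, and let
\[
F^k_t(R,I)=\sum_{\omega\in\Omega_{t+1}}\Pb(\omega\mid I)\,\uV^k_{t+1}(R,\omega).
\]
The number $\uV_0^k$ is the lower bound after $k$ iterations. Algorithm \ref{a:1} is Algorithm 2 of \cite{AP}, started from the zero approximation. In \cite{AP} the incumbent $\overline R_t$ is the previous trial point, but we allow any incumbents. The choice $\varrho^k=0$ gives the unregularized method.

\begin{algorithm}[h]
\caption{Regularized SDDP with Shared Trial Points}
\label{a:1}
\begin{algorithmic}[1]
\STATE Choose $Q_t\succeq0$ with $Q_T=0$, and a sequence $\varrho^k\geq0$. Set $\oV^0_t\equiv0$ for all $t$, and $\oV_T^k\equiv0$ for all $k$.
\FOR{$k=1,2,\dots$}
\STATE \emph{Forward Pass:} Choose incumbents $\overline R_t$, and then sample $\omega_1,\dots,\omega_T$ from the chain.
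\FOR{$t=0,\dots,T$}
\STATE Set $R^k_t=B_tx_t^k$, where
\[
x_t^k\in\argmin_{x\in\Xc_t(R^k_{t-1},\omega_t)}\Big\{\langle c_t,x\rangle+\oV_t^{k-1}(B_tx,I_t)+\frac{\varrho^k}{2}\big\langle B_tx-\overline R_t,Q_t(B_tx-\overline R_t)\big\rangle\Big\}.
\]
\ENDFOR
\STATE \emph{Backward Pass:}
\FOR{$t=T-1,\dots,0$}
\STATE For every $\omega\in\Omega_{t+1}$, compute a tangent $h^k_t(\cdot,\omega)$ to $\uV^k_{t+1}(\cdot,\omega)$ at $R^k_t$.
\STATE For every $I\in\Ic_t$, set $\oV^k_t(\cdot,I)=\max\big\{\oV^{k-1}_t(\cdot,I),\ \sum_\omega\Pb(\omega\mid I)h^k_t(\cdot,\omega)\big\}$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Ties in the forward pass may be broken by any rule that depends on the earlier iterations and on $\omega_1,\dots,\omega_t$. The forward pass of iteration $k$ then simulates a policy $\pi^k$. The new cut for state $I$ is a tangent to $F_t^k(\cdot,I)$ at $R_t^k$, and induction gives
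\begin{equation}
\label{eq:mono}
0\leq\oV_t^{k-1}\leq\oV_t^k\leq F^k_t\leq V^*_t,\qquad \oV^k_t(R_t^k,I)\geq F_t^{k-1}(R^k_t,I)\quad\text{for all }I\in\Ic_t.
\end{equation}
We make the usual boundedness and Lipschitz assumptions.

\begin{assumption}
\label{as}
There are constants $D,\Lambda>0$ and sets $\Rc_t\subset\Bb(0,D)$ such that for all $t<T$, $k\geq0$ and $\omega\in\Omega_{t+1}$:
\begin{enumerate}
\item $\Rc_t$ contains every resource state that is reachable at time $t$, and the incumbents lie in $\Bb(0,D)$.
\item $\uV^*_{t+1}(\cdot,\omega)\leq\Lambda$ on $\Rc_t$.
\item $\uV^k_{t+1}(\cdot,\omega)$ is $\Lambda/D$--Lipschitz on $\Rc_t$, and the computed tangents have slopes of norm at most $\Lambda/D$.
\end{enumerate}
\end{assumption}

\begin{definition}
The gap of iteration $k$ is the expected cost of $\pi^k$ minus $\uV_0^{k-1}$. For $0<\eps\leq\Lambda$, we let $K_\eps$ be the number of iterations whose gap exceeds $\eps$, and we set $\Gamma=\Lambda T/\eps$.
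\end{definition}

Thus one of the first $K_\eps+1$ iterations has both an $\eps$--optimal policy and an $\eps$--accurate lower bound. Each regularization term is at most $\zeta^k=2D^2\varrho^k\max_t\|Q_t\|$. We let $k_\eps$ be the number of iterations with $T\zeta^k>\eps/2$. It is zero without regularization, and it is logarithmic in $\Gamma$ for the geometric sequences used in \cite{AP}.

Let $\E_k$ denote expectation conditional on the first $k-1$ iterations. We define the residual and the error by
\[
r^k_t=F_t^{k-1}-\oV_t^{k-1},\qquad e^k_t=V^*_t-\oV^{k-1}_t,
\]
so that $0\leq r_t^k\leq e_t^k\leq\Lambda$ on $\Rc_t\times\Ic_t$. Inside $\E_k$, functions written without arguments are evaluated at the sampled state $(R^k_t,I_t)$.

\begin{lemma}[cf.\ \cite{Efr,Lec}]
\label{l:gap}
Let $\Sigma^k=\sum_{t<T}\E_k r^k_t$. The gap of iteration $k$ and each of the numbers $\E_ke^k_t$ are at most $\Sigma^k+T\zeta^k$.
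\end{lemma}
\begin{proof}
The regularization term lies in $[0,\zeta^k]$. Hence
\[
\langle c_t,x_t^k\rangle+\oV^{k-1}_t(R_t^k,I_t)\leq\uV_t^{k-1}(R^k_{t-1},\omega_t)+\zeta^k,
\]
and $\zeta^k$ can be omitted for $t=T$. For $t\geq1$, the Markov property shows that the first term on the right has expectation $\E_k\oV^{k-1}_{t-1}+\E_kr^k_{t-1}$. Summing over all stages bounds the gap. Summing over the stages after $t$ bounds their expected cost by $\E_k\oV_t^{k-1}+\Sigma^k+T\zeta^k$, and that cost is at least $\E_kV_t^*$.
\end{proof}

\begin{remark}
\label{r:grid}
Two benchmarks will be useful. First, a single backward sweep with cuts at all points of a $D/(2\Gamma)$--net of $\Rc_t$ leaves residuals of at most $\eps/T$. Tabulation therefore reaches the gap $\eps$ with $\lesssim\Gamma^n$ trial points per stage. Second, suppose that only the sampled information state receives a cut. If $N$ equally likely states are followed by a unit cost, then the lower bound after $k$ iterations is at most $k/N$. No bound independent of $N$ is possible for that variant.
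\end{remark}

\section{Convergence for Arbitrary Markov Chains}
In the proofs of our upper bounds we rescale states and costs so that $D=\Lambda=1$. We also set
\[
p=1+n/2\geq4,\qquad\delta=\eps/(4T).
\]

\subsection{The progress made by one cut}
For a proper convex function $g$, let $g^\#(s)=\sup_y\{\langle s,y\rangle-g(y)-\frac12|y|^2\}$. We measure the quality of an approximation $g\leq V$ by
\[
\Phi_\eps(g,V)=\int_{\Bb(0,3)}\frac{ds}{\eps+g^\#(s)-V^\#(s)}.
\]
This potential is nondecreasing in $g$, and $0\leq\Phi_\eps\lesssim1/\eps$.

Let $g$ be convex and $1$--Lipschitz on $\R^n$, and let $|x|\leq1$ and $0<r\leq1$. We set $\eta=r/16$, $G=g+\frac12|\cdot|^2$ and
\begin{align*}
P&=\{s:\ G(y)\geq G(x)-\eta+\langle s,y-x\rangle\text{ for all }y\},\\
Z&=\{v:\ \langle s-s',v\rangle\leq\eta\text{ for all }s,s'\in P\}.
\end{align*}
The symmetric convex set $Z$ will describe how far from $x$ a useful trial point can be. The set $P$ will describe how much it gains.

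\begin{lemma}
\label{l:PZ}
The sets $P$ and $Z$ have the following properties.
\begin{enumerate}[label=(\alph*)]
\item $P\subset\Bb(0,3)$, $\vol P\gtrsim r^{n/2}$, and $\Bb(0,\eta/4)\subset Z\subset\Bb(0,\sqrt\eta)$.
\item $\vol P\cdot\vol Z\gtrsim r^n$.
\item If $a$ is a tangent to $G$ at $x$, then $G\leq a+\eta$ on $x+Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a$ be a tangent to $G$ at $x$, with slope $s_0$. Since $G(y)\geq a(y)+\frac12|y-x|^2$, the set $P$ contains $\Bb(s_0,\sqrt{2\eta})$. Taking $|y-x|=1$ in the definition of $P$ shows that $P\subset\Bb(x,2)$. These two inclusions give (a).

By John's theorem \cite{John}, there are a point $o$ and a centered ellipsoid $\mathcal E$ with $o+\mathcal E\subset P\subset o+n\mathcal E$. Hence $Z$ contains $\frac{\eta}{2n}\mathcal E^\circ$, where $\mathcal E^\circ$ is the polar ellipsoid. The product $\vol\mathcal E\cdot\vol\mathcal E^\circ$ depends only on $n$, which gives (b).

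For (c), suppose that $\varphi=G(x+v)-a(x+v)>\eta$. Let $a_1$ be a tangent to $G$ at $x+v$, and set $\varphi'=G(x)-a_1(x)\geq0$ and $\tau=\eta/\max\{\eta,\varphi'\}$. The minorant $\tau a_1+(1-\tau)a$ of $G$ is at least $G(x)-\eta$ at $x$, so its slope $s$ belongs to $P$. Moreover, $\langle s-s_0,v\rangle=\tau(\varphi+\varphi')>\eta$. Thus $v\notin Z$.
\end{proof}

\begin{lemma}
\label{l:gain}
Let $g\leq\tilde g\leq V$ be convex, with $\tilde g$ also $1$--Lipschitz, and suppose that $r\leq e:=V(x)-g(x)<\infty$. If $\tilde g(y)\geq g(y)+r/2$ for some $y\in x+\frac12Z$, then
\[
\Phi_\eps(\tilde g,V)-\Phi_\eps(g,V)\gtrsim\frac{r\vol P}{(e+\eps)^2}\gtrsim\frac{r^p}{(e+\eps)^2}.
\]
\end{lemma}
\begin{proof}
Let $a$ be a tangent to $G$ at $x$, and let $\tilde a$ be a tangent to $\tilde G=\tilde g+\frac12|\cdot|^2$ at $y$. The slope of $\tilde a$ has norm at most $1+|y|\leq3$, and $(\tilde a-a)(y)\geq8\eta$. Both $y$ and $2y-x$ lie in $x+Z$. Let $\hat y$ be the one at which $\tilde a-a$ is larger, and let $H\geq8\eta$ be that larger value. Then
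\[
(\tilde a-a)(x)=2(\tilde a-a)(y)-(\tilde a-a)(2y-x)\geq-H.
\]
Set $\tau=4\eta/H\leq1/2$. For $s\in P$, the function $a_s=G(x)-\eta+\langle s,\cdot-x\rangle$ is a minorant of $G$, and $a_s(\hat y)\geq a(\hat y)-2\eta$ by the definition of $Z$. Hence $f_s=\tau\tilde a+(1-\tau)a_s$ is an affine minorant of $\tilde G$, and Lemma \ref{l:PZ}(c) gives
\[
f_s(\hat y)\geq a(\hat y)+2\eta\geq G(\hat y)+\eta,\qquad f_s(x)\geq G(x)-5\eta.
\]
Let $\sigma$ be the slope of $f_s$. We have $\tilde g^\#(\sigma)\leq\langle\sigma,u\rangle-f_s(u)$ for every $u$. The choices $u=\hat y$ and $u=x$ yield
\[
\tilde g^\#(\sigma)\leq g^\#(\sigma)-\eta,\qquad\tilde g^\#(\sigma)\leq V^\#(\sigma)+e+5\eta.
\]
Therefore the integrand of $\Phi_\eps$ increases at $\sigma$ by at least $\eta/(\eps+e+6\eta)^2\gtrsim r/(e+\eps)^2$. As $s$ ranges over $P$, the slope $\sigma$ ranges over a translate of $(1-\tau)P$ inside $\Bb(0,3)$. That set has volume at least $2^{-n}\vol P$, and the integrand decreases nowhere.
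\end{proof}

\subsection{Counting the iterations}
We weight the information states by their probabilities, and define
\[
\Phi^k_t=\sum_{I\in\Ic_t}\nu_t(I)\,\Phi^k_t(I),\qquad\Phi_t^k(I)=\Phi_\eps\big(\oV_t^k(\cdot,I),V_t^*(\cdot,I)\big).
\]
Then $0\leq\Phi_t^k\lesssim1/\eps$ regardless of $N$. Let $\hat r_t^k$ equal $r_t^k$ where $r^k_t\geq\delta$ and zero elsewhere, and set $\gamma^k_t=(\hat r^k_t)^p/(e^k_t+\eps)^2$.

\begin{lemma}
\label{l:count}
Let $M$ be a constant. Suppose that for all $k$ and $t<T$, given the earlier iterations, there is a positive function $w$ of the sampled state such that
\begin{equation}
\label{eq:w}
\E_k[1/w]\leq M,\qquad\E_k[\Phi^k_t-\Phi_t^{k-1}]\gtrsim\E_k[w\gamma^k_t].
\end{equation}
Then $\E K_\eps-k_\eps\lesssim MT\,\Gamma^{n/2}$.
\end{lemma}
\begin{proof}
We have $\hat r^k_t=(w\gamma^k_t)^{1/p}\,w^{-1/p}\,(e^k_t+\eps)^{2/p}$. Since $4/p\leq1$, H\"older's inequality gives
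\[
(\E_k\hat r_t^k)^p\leq\E_k[w\gamma_t^k]\cdot M\cdot(\E_ke_t^k+\eps)^2.
\]
Consider an iteration with a gap above $\eps$ and $T\zeta^k\leq\eps/2$. This event is determined by the earlier iterations. By Lemma \ref{l:gap}, $\Sigma^k>\eps/2$ and $\E_ke_t^k+\eps\leq4\Sigma^k$. Also, $\sum_t\E_k\hat r_t^k\geq\Sigma^k-T\delta\geq\Sigma^k/2$. By convexity of the $p$--th power,
\[
\sum_{t<T}\E_k[\Phi_t^k-\Phi^{k-1}_t]\gtrsim\frac{T^{1-p}(\Sigma^k)^{p-2}}{M}\gtrsim\frac{T^{1-p}\eps^{p-2}}{M}.
\]
The sum $\sum_t\Phi_t^k$ is nondecreasing in $k$ and is $\lesssim T/\eps$. Thus the expected number of such iterations is $\lesssim MT^p\eps^{1-p}=MT\,\Gamma^{n/2}$.
\end{proof}

\begin{theorem}
\label{t:upper}
Suppose that Assumption \ref{as} holds. Then Algorithm \ref{a:1} satisfies
\[
\E K_\eps\leq k_\eps+C_n\,T\,\Gamma^{n/2}\min\{N,\Gamma^n\},
\]
where $C_n$ depends only on $n$.
\end{theorem}
\begin{proof}
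We verify (\ref{eq:w}) in two ways. For the first, we keep only the gain of the sampled information state. By (\ref{eq:mono}), Lemma \ref{l:gain} applies to it with $y=x=R_t^k$. This gives (\ref{eq:w}) with $w=\nu_t(I_t)$, for which $\E_k[1/w]=|\Ic_t|\leq N$.

For the second, we partition $\Bb(0,1)$ into $M\lesssim\Gamma^n$ cells of diameter at most $\delta/128$. Let $w(x)$ be the conditional probability that $R_t^k$ falls in the cell of $x$. Each cell of positive probability contributes $1$ to $\E_k[1/w]$, so $\E_k[1/w]\leq M$.

Fix any $(x,I)\in\Rc_t\times\Ic_t$ with $r=r_t^k(x,I)\geq\delta$, and suppose that $y=R^k_t$ falls in the cell of $x$. Then $y\in x+\frac12Z$ by Lemma \ref{l:PZ}(a). The residual is $2$--Lipschitz on $\Rc_t$, so $r_t^k(y,I)\geq r/2$. By (\ref{eq:mono}), the approximation for state $I$ rises by at least $r/2$ at $y$, \emph{whichever information state was sampled}. Lemma \ref{l:gain} gives
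\begin{equation}
\label{eq:each}
\E_k[\Phi^k_t(I)-\Phi^{k-1}_t(I)]\gtrsim w(x)\,\gamma^k_t(x,I).
\end{equation}
This inequality is trivial when $r<\delta$. We now average it over $(x,I)$, using the law of the state at time $t$ under $\pi^k$. The left side depends only on $I$, whose law is $\nu_t$. The result is therefore (\ref{eq:w}), and Lemma \ref{l:count} completes the proof.
\end{proof}

\begin{remark}
The theorem counts iterations. Each backward pass still solves $\sum_t|\Omega_t|$ linear programs. Thus, at a fixed accuracy, the number of subproblems solved grows at most linearly as the chain is refined, provided that $\Lambda$ stays bounded.
\end{remark}

\section{Chains with Limited Dependence}
A chain can have many states and still carry little information from one stage to the next. We measure that information by
\[
\kappa=\max_{t<T}\kappa_t,\qquad\kappa_t=\sum_{\omega\in\Omega_{t+1}}\max_{I\in\Ic_t}\Pb(\omega\mid I).
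\]
The logarithm of $\kappa_t$ is known as maximal leakage \cite{IWK}. Stagewise independence gives $\kappa=1$, and the ten--state chain of \cite{AP} has $\kappa=9.1$.

Moreover, $\kappa_t$ is at most the rank of the matrix $(\Pb(\omega\mid I))$. To see this, choose among its rows a basis of the row space of maximal volume, as in \cite{AK}. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence every row is bounded entrywise by their sum.

\begin{theorem}
\label{t:kappa}
Suppose that Assumption \ref{as} holds. Then Algorithm \ref{a:1} satisfies $\E K_\eps\leq k_\eps+C_n(\kappa\Gamma)^{n/2+1}$.
\end{theorem}
\begin{proof}
We add a fictitious information state $\star$ at each time $t<T$, with $\Pb(\omega\mid\star)=\max_I\Pb(\omega\mid I)/\kappa_t$. It is never sampled, but we define its value function and update its approximation as for any other state. With $h^0_t=0$, we have
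\[
r_t^k(R,I)=\min_{0\leq j<k}\ \sum_\omega\Pb(\omega\mid I)\big[\uV^{k-1}_{t+1}(R,\omega)-h^j_t(R,\omega)\big].
\]
The brackets are nonnegative, so $r_t^k(R,I)\leq\kappa\,r_t^k(R,\star)$ for every $I$.

We apply Lemma \ref{l:gain} to the state $\star$, with $y=x=R^k_t$ and the potential $\Phi_1$. Since $e\leq1$, it gives $\sum_k\sum_{t<T}r_t^k(R^k_t,\star)^p\lesssim T$ along every run. On the other hand, consider an iteration with a gap above $\eps$ and $T\zeta^k\leq\eps/2$. Lemma \ref{l:gap} and Jensen's inequality give
\[
\sum_{t<T}\E_k\big[r^k_t(R_t^k,\star)^p\big]\geq T\Big(\frac{\eps}{2\kappa T}\Big)^p.
\]
Taking expectations and comparing the two bounds proves the theorem.
\end{proof}

The power of $\kappa$ cannot be reduced by more than one, even by a method that knows the best trial points in advance.

\begin{theorem}
\label{t:any}
Let $\kappa$ be an integer with $1\leq\kappa\leq1/(16n\eps)$. There is a problem with this value of $\kappa$, with $T=2$, and with $D,\Lambda\lesssim1$, on which a lower bound within $\eps$ of the optimal value requires cuts at $\gtrsim(\kappa/\eps)^{n/2}$ trial points, however they are chosen. In particular, some problems require $\gtrsim\eps^{-n}$ trial points.
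\end{theorem}
\begin{proof}
Let $q=\lfloor(16n\kappa\eps)^{-1/2}\rfloor\geq1$, and divide $[0,1]^n$ into $(\kappa q)^n\gtrsim(\kappa/\eps)^{n/2}$ closed cubes of side $h=1/(\kappa q)$. There are no free decisions, and no costs before time $2$. The state $R_1$ is the center of a uniformly random cube. The information state is $I_1=(j_1,\dots,j_n)$, where $j_i=\lfloor\kappa R_{1,i}\rfloor$. The next outcome is $\omega_2=(i,j_i)$ for a uniformly random coordinate $i$, and the cost is
\[
\frac1{q+1}\sum_{l=j_iq}^{(j_i+1)q}(R_{1,i}-lh)_+.
\]
There are $n\kappa$ outcomes, each with maximal conditional probability $1/n$, so $\kappa_1=\kappa$.

Fix a cube, with center $x$ and information state $I$. A tangent to $V_1^*(\cdot,I)$ is a weighted sum of tangents to its hinge terms. If the trial point lies outside the cube, then the kink of some term separates it strictly from $x$. The cut then underestimates $V^*_1(x,I)$ by at least
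\[
\frac{h}{2n(q+1)}\geq\frac1{4n\kappa q^2}\geq4\eps.
\]
So does the initial approximation $0$. The lower bound is at most $\E\,\oV_1(R_1,I_1)$, so at least half of the cubes must contain a trial point. Each point lies in at most $2^n$ cubes.
\end{proof}

\section{Algorithmic Tuning}
For large $N$, Theorem \ref{t:upper} has the exponent $3n/2$, while Theorem \ref{t:any} has the exponent $n$. The loss occurs when the set $Z$ is thin, so that trial points of other information states can come close to $x$ and still miss $x+Z$. By Lemma \ref{l:PZ}(b), a thin set $Z$ offers a correspondingly large gain. A random trial point collects that gain in expectation.

We therefore modify the backward pass as follows. At each time $t$, it adds cuts for all information states both at $R_t^k$ and at a point drawn uniformly from $\Bb(R_t^k,D/\sqrt\Gamma)$, using fresh randomness. This doubles the work of the backward pass. The proofs of Theorems \ref{t:upper} and \ref{t:kappa} remain valid, with the minimum in the latter taken over all trial points.

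\begin{theorem}
\label{t:perturb}
Suppose that the modified method satisfies the following assumptions:
\begin{enumerate}
\item Assumption \ref{as} holds.
\item Each $\Rc_t$ contains all points within distance $D/\sqrt\Gamma$ of a reachable state.
\end{enumerate}
Then $\E K_\eps\leq k_\eps+C_nT\,\Gamma^n$ for every finite Markov chain.
\end{theorem}
\begin{proof}
After rescaling, the radius of the perturbation is $2\sqrt\delta$. We partition $\Bb(0,1)$ into $M\lesssim\Gamma^{n/2}$ cells of diameter at most $\sqrt\delta$, and define $w$ as in the proof of Theorem \ref{t:upper}. It suffices to prove (\ref{eq:each}) for these larger cells.

Fix $(x,I)$ with $r=r^k_t(x,I)\geq\delta$, set $g=\oV_t^{k-1}(\cdot,I)$ and $e=e_t^k(x,I)$, and suppose that $R_t^k$ falls in the cell of $x$. The set $Z'=\frac12\sqrt{\delta/r}\,Z$ is contained in $\frac12Z$ and in $\Bb(0,\sqrt\delta)$. Hence $x+Z'$ lies in the ball from which the perturbed point is drawn. For $v\in Z'$, Lemma \ref{l:PZ}(c) gives $g(x+v)+g(x-v)\leq2g(x)+2\eta$. Since $F_t^{k-1}(\cdot,I)$ is convex, it follows that
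\[
r_t^k(x+v,I)+r_t^k(x-v,I)\geq2r-2\eta\geq r.
\]
Thus the residual is at least $r/2$ on at least half of $x+Z'$. The perturbed point lands there with probability $\gtrsim\delta^{-n/2}\vol Z'\gtrsim r^{-n/2}\vol Z$. By Lemmas \ref{l:gain} and \ref{l:PZ}(b), the expected gain for state $I$ is
\[
\gtrsim r^{-n/2}\vol Z\cdot\frac{r\vol P}{(e+\eps)^2}\gtrsim\frac{r^p}{(e+\eps)^2}.
\]
This proves (\ref{eq:each}), and Lemma \ref{l:count} applies.
\end{proof}

By Theorem \ref{t:any}, the order $\eps^{-n}$ is optimal among all methods that use a bounded number of trial points per stage and iteration.

\section{A Worst--Case Instance}
We now show that the exponent $3n/2$ reflects the actual behavior of Algorithm \ref{a:1}. We call a policy \emph{greedy} for $\oV^k$ if each decision minimizes the stage cost plus $\oV_t^k$, without a regularization term.

\begin{theorem}
\label{t:lower}
Fix $n\geq6$, $\bar\varrho\geq0$ and $\bar r\in(0,1)$. Suppose that:
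\begin{enumerate}
\item $\eps>0$ is sufficiently small, and $N$ is an integer with $2\leq N\leq\eps^{-n+2\sqrt n}$.
\item $\varrho^k\|Q_t\|\leq\bar\varrho\,\bar r^{\,k}$ for all $k$ and $t$.
\end{enumerate}
Then there is a problem with $T=4$, with $N$ information states, and with $D,\Lambda\lesssim1$, on which Algorithm \ref{a:1} behaves as follows for any choice of incumbents, minimizers and tangents. With probability at least $1-\eps$, for all
\[
k\leq N\eps^{-n/2+\sqrt n},
\]
every greedy policy for $\oV^k$ has an expected cost more than $\eps$ above the optimal value. The same holds for $\pi^{k+1}$, except possibly for the first $O(\log(1/\eps))$ values of $k$.
\end{theorem}

The last stage of our problem contains many small costs, which the algorithm discovers in batches. After each discovery, every information state needs a new cut at time $2$, and a trial point supplies that cut to at most one of them. The first two stages act as a clock. It moves the policy on to the next batch before half of the information states have learned about the current one.

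The notation below is local to this section. In particular, $b$ and $c$ no longer refer to the data $b_t$ and $c_t$.

\subsection{The regimes}
Let $m=\lceil\sqrt n\,\rceil-2\geq1$ and $d=n-m$. For a large integer $b$, we set
\[
L=d\,b^{m+2},\qquad h=\frac b{L^2},\qquad\theta=\frac1{300\,d^2L^2}.
\]
The pigeonhole principle, applied to squared norms, gives two sets on each of which the Euclidean norm is constant:
\begin{align*}
\mathcal A&\subset\{0,\dots,b^m-1\}^d,&|\mathcal A|&\geq b^{m(d-2)}/d,\\
\mathcal C&\subset L^{-1}\Z^d\cap[1,2)^d,&|\mathcal C|&\geq L^{d-2}/(3d).
\end{align*}
We denote the norm of the points of $\mathcal C$ by $\lambda\geq1$. For $a\in\mathcal A$, let $M_a$ be the $m\times d$ matrix whose columns hold the base--$b$ digits of the entries of $a$. Thus $a^\top=(1,b,\dots,b^{m-1})M_a$. For distinct $a,a'\in\mathcal A$ we have $\langle a,a'-a\rangle=-\frac12|a'-a|^2\neq0$, and therefore
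\begin{equation}
\label{eq:digits}
0<\|M_a(a'-a)\|_\infty<d\,b^{m+1}=L/b.
\end{equation}

A \emph{regime} is a pair $I=(z,a)$ with $z\in L^{-1}\Z^d\cap[0,1)^d$ and $a\in\mathcal A$. There are $L^d|\mathcal A|$ regimes. Each has a flat of codimension $m$, parametrized by
\[
X_I(v)=(v+z+ha,\ M_av/b)\in\R^d\times\R^m.
\]
For $R=(y,y')\in\R^d\times\R^m$ we define
\begin{align*}
v_I(R)&=y-z-ha,\\
g_I(R)&=\|y'-M_av_I(R)/b\|_\infty+\chi(v_I(R))_+,\\
\chi(v)&=\max\big\{\langle v',v\rangle-\tfrac12|v'|^2-\tfrac12\lambda^2:\ v'\in h\Z^d\cap[0,3]^d\big\}.
\end{align*}
We have $\chi(v)\leq\frac12(|v|^2-\lambda^2)$, with equality on $h\Z^d\cap[0,3]^d$. The function $g_I$ is nonnegative, convex and polyhedral, and it vanishes at $X_I(v)$ when $|v|\leq\lambda$. Finally, for $c\in\mathcal C$ we set
\[
\phi_c(v,\sigma)=\theta+\langle c,v-c\rangle-\sigma,\qquad\Theta_{I,c}(R)=\phi_c\big(v_I(R),g_I(R)\big).
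\]
The functions $\phi_c$ will be the costs of the last stage. A trial point $R$ can inform regime $I$ about $\phi_c$ only if $\Theta_{I,c}(R)\geq0$.

\begin{lemma}
\label{l:sep}
Let $I=(z,a)$ and $I'=(z',a')$ be regimes, and let $c,c'\in\mathcal C$. If $\|R-X_{I'}(c')\|_\infty\leq4d\theta$ and $\Theta_{I,c}(R)\geq0$, then $a=a'$ and $z+c=z'+c'$.
\end{lemma}
\begin{proof}
Write $v_I(X_{I'}(c'))=c+\Delta$, where $\Delta=(z'+c'-z-c)+h(a'-a)$. The entries of $ha$ and $ha'$ lie in $[0,1/(2L)]$, and $1/L=(L/b)h$. Hence $c+\Delta\in h\Z^d\cap[0,3]^d$, and $\chi(c+\Delta)=\langle c,\Delta\rangle+\frac12|\Delta|^2$. It follows that
\[
\Theta_{I,c}(X_{I'}(c'))\leq\theta-\tfrac12|\Delta|^2-\tfrac1b\|M_{a'}c'-M_ac-M_a\Delta\|_\infty.
\]
If $z+c\neq z'+c'$, then $|\Delta|\geq1/(2L)$. Suppose instead that $z+c=z'+c'$ and $a\neq a'$. Then $M_a\Delta=hM_a(a'-a)$, while $M_{a'}c'-M_ac\in h(L/b)\Z^m$. By (\ref{eq:digits}), their difference is a nonzero element of $h\Z^m$, and so the last term subtracts at least $h/b=L^{-2}$.

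In both cases $\Theta_{I,c}(X_{I'}(c'))\leq\theta-1/(8L^2)$. The Lipschitz constant of $\Theta_{I,c}$ for $\|\cdot\|_\infty$ is at most $2d+(1+d)+3d\leq7d$. Thus $\Theta_{I,c}(R)\leq29d^2\theta-1/(8L^2)<0$.
\end{proof}

\subsection{The stage problems and the exogenous information}
We fix a set $\Ic$ of $N$ regimes, and let
\[
J=\lfloor|\mathcal C|/b\rfloor,\qquad\ell=\lfloor N/2\rfloor,\qquad H=L^{9n},\qquad\gamma=H^{-5}.
\]
We choose distinct points $c_{j,i}\in\mathcal C$ for $0\leq j<J$ and $1\leq i\leq b$. The index $j$ is the position of the clock, and it is encoded by $p_j=(j/J,j^2/J^2)$. The affine function $E_j(u)=J^2u_2-2jJu_1+j^2$ satisfies $E_j(p_{j'})=(j-j')^2$. For $\beta\in\{1/H,2/H,\dots,1\}$ and $w\in\R^3$, let
\[
\psi_\beta(w)=\frac{w_1}{2H^2}-(w_3-2\beta w_2+\beta^2w_1),\qquad\psi(w)=\max_\beta\psi_\beta(w)_+.
\]
The five stages are as follows.
\begin{itemize}[leftmargin=4em]
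\item[$t=0$:] Choose a probability vector $\mu$ and set $R_0=u=\sum_j\mu_jp_j$. Pay $\sum_j\mu_j\alpha_j$, where $\alpha_0=0$ and $\alpha_j-\alpha_{j-1}=(j\ell-\frac12)/(2H^3J)$.
\item[$t=1$:] Observe a uniformly random $\beta$. At no cost, the state becomes $R_1=(u,w)$ with $w=(2-u_1)(1,\beta,\beta^2)$.
\item[$t=2$:] Observe an independent, uniformly random $(I,i)\in\Ic\times\{1,\dots,b\}$. Choose $R_2\in[0,2d]^n$ and pay
\[
\psi(w)+\gamma\max_j\big(\|R_2-X_I(c_{j,i})\|_\infty-2dE_j(u)\big)_+.
\]
\item[$t=3$:] The regime persists, so that $\omega_3=I$. Choose $\sigma\in[g_I(R_2),\bar\sigma]$, pay $2\sigma$, and set $R_3=(v_I(R_2),\sigma)$.
\item[$t=4$:] Pay $\max_{c\in\mathcal C}\phi_c(R_3)_+$.
\end{itemize}
Here $\bar\sigma\lesssim1$ exceeds every $g_I$ on a neighborhood of $[0,2d]^n$. States with fewer than $n$ entries are padded with zeros, which the next stage ignores. Each stage has a nonnegative cost, and becomes a linear program after adding auxiliary variables. The only nontrivial information state is $I_2=I$.

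Every cut at time $3$ has a slope in $[-1,0]$ with respect to $\sigma$. Hence, near $[0,2d]^n$,
\begin{equation}
\label{eq:F2}
F^k_2(R,I)=2g_I(R)+\oV^k_3\big(v_I(R),g_I(R)\big).
\end{equation}
The functions $g_I$, $v_I$, the transition at time $1$, and the costs at times $2$ and $4$ have Lipschitz constants $\lesssim1$ in the previous state. Their values on reachable states are also $\lesssim1$. Thus Assumption \ref{as} holds with $D,\Lambda\lesssim1$.

All the points $X_I(c)$, $c\in\mathcal C$, lie in $[0,2d]^n$. For $u=p_j$, the triangle inequality therefore reduces the cost at time $2$ to
\begin{equation}
\label{eq:cost2}
\psi(w)+\gamma\|R_2-X_I(c_{j,i})\|_\infty.
\end{equation}
Moreover, $\phi_{c'}((1-\theta)c,0)\leq\theta(1-\lambda^2)\leq0$ for all $c,c'\in\mathcal C$. Hence the point $\hat R=X_I((1-\theta)c)\in[0,2d]^n$ satisfies
\begin{equation}
\label{eq:safe}
V_2^*(\hat R,I)=0,\qquad\|\hat R-X_I(c)\|_\infty\leq2d\theta.
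\end{equation}
Choosing $u=p_0$ and then these points shows that the optimal value is at most $H^{-2}+2d\gamma\theta<\theta/8$.

\subsection{The behavior of the algorithm}
We call a policy \emph{nearly greedy} for $\oV^k$ if each decision minimizes the sum of the stage cost, $\oV_t^k$, and a function of $R_t$ that is $\gamma/3$--Lipschitz for $\|\cdot\|_\infty$. Greedy policies are nearly greedy. Since the penalties decay geometrically, there is a $k_0=O(\log b)$ such that $\pi^{k+1}$ is nearly greedy for $\oV^k$ whenever $k\geq k_0$. We take $b$ so large that $k_0\leq b/2$. The first $k_0$ iterations are called \emph{early}, and the others \emph{late}. We assume nothing about early decisions except their feasibility.

\begin{lemma}
\label{l:clock}
Let $b$ be sufficiently large, and suppose that the first $k<J\ell$ iterations draw distinct values of $\beta$. Let $j=\lfloor k/\ell\rfloor$. Then every nearly greedy policy for $\oV^k$ has the following properties.
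\begin{enumerate}[label=(\alph*)]
\item It chooses $u=p_j$.
\item After observing $(I,i)$, it chooses $R_2$ with $\|R_2-X_I(c_{j,i})\|_\infty\leq4d\theta$, and then $\sigma=g_I(R_2)$.
\item If $\oV^k_2(X_I(c_{j,i}),I)=0$, then it pays at least $\theta$ at time $4$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The disc $U=\{|u|<3/2\}$ contains every feasible $u$. Call a function on $U$ \emph{small} if its absolute value and its Lipschitz constant are $\lesssim\gamma J^2$. Since $J^3\leq H$, the quantity $\gamma J^2$ is negligible compared with $1/(H^3J)$ for large $b$.

For $1\leq l\leq k$ we can write $F^l_1(u,w)=\psi(w)+f^l(u)$. The function $f^l$ is small, because $|\nabla E_j|\lesssim J^2$ and $0\leq f^l(p_0)\leq2d\gamma\theta$ by (\ref{eq:safe}). At $w=(2-u_1)(1,\beta,\beta^2)$ with $u\in U$, we have
\[
\psi_\beta(w)=\frac{2-u_1}{2H^2}\geq\frac1{4H^2},\qquad\psi_{\beta'}(w)\leq-\frac1{4H^2}\quad\text{for }\beta'\neq\beta.
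\]
Hence an iteration that draws $\beta$ adds a cut at time $1$ which equals $\psi_\beta(w)$ plus a small affine function of $u$. At the above states, $\oV_1^l$ equals that cut if $\beta$ is among the first $l$ draws, and it equals zero otherwise. Averaging over $\beta$ gives
\[
F^l_0(u)=\frac{l(2-u_1)}{2H^3}+\text{a small affine function of }u,\qquad u\in U.
\]
An affine function is its own tangent, so $\oV^k_0=F^k_0$ on $U$. The resulting formula for $\oV_0^k$ also holds for $k=0$.

Up to a constant and a term with Lipschitz constant $\lesssim\gamma J^2$ in $u$, the objective at time $0$ is therefore
\[
\sum_{j'}\mu_{j'}\Big(\alpha_{j'}-\frac{kj'}{2H^3J}\Big).
\]
Consecutive coefficients differ by $(j'\ell-\frac12-k)/(2H^3J)$. Thus the coefficient with index $j$ is smaller than all the others by at least $1/(4H^3J)$. Since $|u-p_j|\leq\sqrt2(1-\mu_j)$, the unique minimizer has $\mu_j=1$.

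(b) Let $X=X_I(c_{j,i})$. We compare $R_2$ with the point $\hat R$ of (\ref{eq:safe}), where $\oV_2^k$ attains its minimum value $0$. By (\ref{eq:cost2}),
\[
\|R_2-X\|_\infty\leq\|\hat R-X\|_\infty+\tfrac13\big(\|R_2-X\|_\infty+\|\hat R-X\|_\infty\big),
\]
which gives $\|R_2-X\|_\infty\leq4d\theta$. The objective at time $3$ is strictly increasing in $\sigma$, so $\sigma=g_I(R_2)$.

(c) In this case we can make the same comparison with $X$ in place of $\hat R$. It gives $R_2=X$. Hence $R_3=(c_{j,i},0)$, where $\phi_{c_{j,i}}$ equals $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Let $b$ be the largest integer for which $\theta/8\geq\eps$. Then $b$ is of order $\eps^{-1/(2m+4)}$. Consequently $J\gtrsim\eps^{-s_1}$ and $L^d|\mathcal A|\gtrsim\eps^{-s_2}$, where
\begin{equation}
\label{eq:exp}
s_1=\frac{d-2}2-\frac1{2(m+2)}>\frac n2-\sqrt n,\qquad s_2=d-1-\frac{d-2}{m+2}>n-2\sqrt n.
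\end{equation}
For small $\eps$ there are thus at least $N$ regimes to choose from, and $J\ell>N\eps^{-n/2+\sqrt n}$. Since $J\ell\leq L^{3n}$, the first $J\ell$ draws of $\beta$ are distinct with probability at least $1-L^{-3n}\geq1-\eps$. We work on that event, fix $k<J\ell$, and set $j=\lfloor k/\ell\rfloor$. All iterations mentioned below are among the first $k$.

A cut at time $3$ has the form $\sum_c\xi_c\phi_c$, where $\xi\geq0$, $\sum_c\xi_c\leq1$, and $\xi_c=0$ if $\phi_c$ is negative at the trial point. We say that the cut \emph{reveals} $c$ if it is positive at $(c,0)$. We have $\phi_c(c,0)=\theta$, and $\phi_{c'}(c,0)=\theta-\frac12|c-c'|^2\leq-\theta$ for $c'\neq c$. Revealing $c$ therefore requires $\xi_c>\sum_{c'\neq c}\xi_{c'}$, and a cut reveals at most one point. Hence at least $b/2$ of the points $c_{j,1},\dots,c_{j,b}$ are not revealed by any early cut. Let $c$ be one of them.

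Consider a late iteration with regime $I'$, and let $X_{I'}(c')$ be the point near which Lemma \ref{l:clock}(b) places $R_2$. By Lemma \ref{l:sep}, $\phi_{c''}(R_3)=\Theta_{I',c''}(R_2)<0$ for all $c''\neq c'$. The cut at time $3$ is then a nonnegative multiple of $\phi_{c'}$. It follows that every cut revealing $c$ is a positive multiple of $\phi_c$, and comes from a late iteration with index greater than $j\ell$.

Now suppose that iteration $l$ gives regime $I$ a cut at time $2$ which is positive at $X_I(c)$. Let $\hat V$ be the maximum of zero and those cuts in $\oV_3^l$ that do not reveal $c$, and set
\[
\hat F(R)=2g_I(R)+\hat V\big(v_I(R),g_I(R)\big).
\]
This function is convex, because $2\sigma+\hat V(v,\sigma)$ is convex and increasing in $\sigma$. It vanishes at $X_I(c)$, so our cut is not a tangent to $\hat F$. Therefore $\hat F$ and $F_2^l(\cdot,I)$ do not agree on any neighborhood of $R_2^l$. By (\ref{eq:F2}), this has two consequences. First, $\oV^l_3$ contains a cut that reveals $c$, so $l$ is late and $l>j\ell$. Second, $\Theta_{I,c}(R^l_2)\geq0$. By Lemmas \ref{l:clock}(b) and \ref{l:sep}, at most one regime $I$ has the latter property for a given late iteration $l$.

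There are fewer than $\ell\leq N/2$ indices $l$ with $j\ell<l\leq k$. Hence $\oV^k_2(X_I(c),I)=0$ for at least half of the regimes. In total, the hypothesis of Lemma \ref{l:clock}(c) holds for at least a quarter of the pairs $(I,i)$. Every nearly greedy policy for $\oV^k$ thus has an expected cost of at least $\theta/4$. The optimal value is below $\theta/8$, and $\theta/8\geq\eps$.
\end{proof}

\begin{remark}
The largest admissible $N$ gives order $\eps^{-3n/2+3\sqrt n}$ iterations. The construction works for any $1\leq m\leq n-3$, and using all the regimes gives the exponent $s_1+s_2$ defined by the formulas in (\ref{eq:exp}). For $m=1$ this is $7n/6-8/3$. Hence, for every $n\geq17$, Algorithm \ref{a:1} can need polynomially more trial points than the grid of Remark \ref{r:grid}. For $n=500$ and $m=16$, the exponent exceeds $697$, compared with $750$ in Theorem \ref{t:upper}.
\end{remark}

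\section{Conclusion}
Sharing one trial point among all information states makes the iteration count of SDDP bounded independently of the Markov chain. Up to $O(\sqrt n)$ in the exponents, the worst case grows linearly in the number of information states until that number reaches $\eps^{-n}$, and then stays at $\eps^{-3n/2}$. Geometrically decaying regularization does not prevent this behavior. A random perturbation in the backward pass does, and it attains the optimal order $\eps^{-n}$.

Two gaps remain. We have located the exponent of the unperturbed method between $3n/2-3\sqrt n$ and $3n/2$, but we have not determined it exactly. Our construction suggests that the exact value is tied to the minimal distance problem for flats of higher codimension. In addition, Theorems \ref{t:kappa} and \ref{t:any} differ by one factor of $\kappa/\eps$.

Finally, our results are worst--case statements for fixed $n$ and small $\eps$, and they do not predict running times for a particular storage model. Whether perturbed trial points also help on the lattices used in practice is a question for numerical study.

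\end{document}
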